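\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bfseries The Ewens-Pitman laws of the number of types do not determine the moderate deviations of frequency counts}

\medskip
\textit{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Take a sample of size $n$ from a population whose type proportions have the Poisson-Dirichlet law with parameters $0<\alpha<1$ and $\theta>-\alpha$. The number $M_{l,n}$ of types seen $l$ times is known to have the same moderate deviations as a fixed multiple of the total number $K_n$ of types. We show that this does not extend even to populations in which $K_n$ has exactly the Ewens-Pitman law for every $n$. For all such $\alpha$ and $\theta$ we construct a population of this kind in which $K_n/n^\alpha$ almost surely has no limit, and in which every $M_{l,n}$ obeys a moderate deviation principle with a strictly smaller rate. The principle holds at all speeds of order strictly between $\ln n$ and $n$, both a priori and a posteriori. Two further results restrict such examples. At polynomial speeds the rate cannot be a larger multiple of the Ewens-Pitman rate. If the probabilities of finding no new type after two distinct observations also take their Ewens-Pitman values, then $K_n/n^\alpha$ converges almost surely.

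\vspace{9pt}
\noindent{\it Key words and phrases:} $\alpha$-diversity; Bernoulli thinning; exchangeable random partition; fragmentation; moderate deviation; two-parameter Poisson-Dirichlet distribution
\end{abstract}

\section{Introduction}

Let the type proportions of a population be a random point $\bP=(P_1,P_2,\ldots)$ of the simplex $\triangle$ of nonnegative sequences with sum one. Given $\bP$, individuals are drawn independently, and grouping them by type produces an exchangeable random partition. Among the first $n$ draws, let
\[
K_n=\mbox{number of types observed},\qquad M_{l,n}=\mbox{number of types observed exactly $l$ times}.
\]
In Bayesian nonparametrics one conditions on these $n$ draws and makes $m$ more. We write $\tilde K_m^{(n)}$ for the number of new types in the second sample, and $\tilde M_{l,m}^{(n)}$ for the number of new types with frequency $l$.

The standard law for $\bP$ is the Poisson-Dirichlet distribution $PD(\alpha,\theta)$, whose samples form the Ewens-Pitman partition. Throughout, $0<\alpha<1$ and $\theta>-\alpha$. With $(a)_j$ denoting the rising factorial, put
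\[
p_l=p_\alpha(l)=\frac{\alpha(1-\alpha)_{l-1}}{l!},\qquad\mbox{so that}\quad \sum_{l\ge1}p_\alpha(l)z^l=1-(1-z)^\alpha .
\]
It is convenient to set $M_{0,n}=K_n$, $\tilde M^{(n)}_{0,m}=\tilde K_m^{(n)}$ and $p_0=1$. Under $PD(\alpha,\theta)$ one has (\cite{Pit06})
\begin{equation}\label{div}
\lim_{n\to\infty}\frac{M_{l,n}}{p_l\,n^\alpha}=S\quad\mbox{a.s.},\qquad l\ge0,
\end{equation}
where the $\alpha$-diversity $S$ is a positive function of $\bP$.

Large deviations for $K_n$ go back to \cite{FH98}. Favaro, Feng and Gao \cite{FFG} studied the intermediate scales $n^\alpha\beta_n$ for which the speed $v_n=\beta_n^{1/(1-\alpha)}$ satisfies
\begin{equation}\label{scale}
v_n/\ln n\to\infty,\qquad v_n/n\to0 .
\end{equation}
They found that, for $l\ge 0$,
\begin{equation}\label{ffg}
\lim_{n\to\infty}\frac1{v_n}\ln\E\exp\{\lambda(v_n/n)^\alpha M_{l,n}\}=(p_l\lambda_+)^{1/\alpha}.
\end{equation}
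Consequently $M_{l,n}/(n^\alpha\beta_n)$ obeys a large deviation principle with speed $v_n$, called a moderate deviation principle (MDP) for $M_{l,n}$. The rate function is $I_\alpha(x/p_l)$, where\footnote{We use the Legendre transforms of \eqref{ffg}. The formulas printed in the arXiv version of \cite{FFG} differ from these at $x=0$ and, for $l\ge1$, by a factor $p_l$.}
\[
I_\alpha(x)=(1-\alpha)\alpha^{\alpha/(1-\alpha)}x^{1/(1-\alpha)}\quad(x\ge0),\qquad I_\alpha(x)=\infty\quad(x<0).
\]
They obtained the same MDPs for the posterior counts by representing these counts as Bernoulli thinnings. Zhou \cite{Zhou} later weakened the first condition in \eqref{scale} to $v_n\to\infty$. The law of $K_n$ is now understood in much more detail: see \cite{DF20} for a Berry-Esseen theorem, \cite{BF25} for concentration, and \cite{PZ25} for precise deviations.

By \eqref{ffg}, $M_{l,n}$ deviates like $p_lK_n$. For laws of large numbers this proportionality does not depend on the model. In any exchangeable partition, almost sure convergence of $K_n/n^\alpha$ to a positive finite limit implies \eqref{div} for all $l$ (\cite{Kar67}, \cite{GHP07}). Schweinsberg \cite{Sch10} proved the analogue for convergence in probability to a constant. It is therefore natural to ask whether the MDP for $M_{l,n}$ extends to all populations in which the laws of $K_n$ are close enough to those of the Ewens-Pitman model.

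We consider the strongest hypothesis of this kind. Say that a law on $\triangle$ \emph{mimics} $PD(\alpha,\theta)$ if, for every $n$, it gives $K_n$ exactly the same distribution as $PD(\alpha,\theta)$ does. Nacu \cite{Nacu} showed that the joint law of the sequence $(K_n)$ determines the law of the partition. The marginal laws carry less information. They encode the laws of the mass of a Bernoulli sample of the types (\cite[Proposition 10]{Pit18}), and an example of Holroyd with three types, reported in \cite{BMMU}, shows that these need not determine the population. Such an example leaves open whether any asymptotic property of the Ewens-Pitman partition can be changed.

Our main result, Theorem \ref{main}, is that the leading asymptotics can be changed. For every $(\alpha,\theta)$ there is a law mimicking $PD(\alpha,\theta)$ under which $K_n/n^\alpha$ almost surely has no limit. Under this law, for every $l\ge1$ and on all the scales \eqref{scale}, the prior and posterior MDPs for the number of types with frequency $l$ hold with rate $I_\alpha(x/(c_lp_l))$, where $c_l>1$. Thus no refinement of the results on the law of $K_n$ can imply either \eqref{div} or the MDP of \cite{FFG} for $M_{l,n}$.

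Section 2 contains the key step, an exact identity for a Bernoulli thinning in which the retention probability depends on the size of a type. In Section 3 we iterate this thinning through a fragmentation and prove the main result. Section 4 shows that a constant $c_l<1$ is impossible, and that one posterior condition after two observations restores the $\alpha$-diversity. For the G\"artner-Ellis theorem and Varadhan's lemma we refer to \cite{DZ98}.

\section{A size-dependent Bernoulli representation for $K_n$}

We start with some standard facts. The letters $C,c$ denote positive deterministic constants that may change from line to line. Let
\[
f_0(a)=1-e^{-a},\qquad f_l(a)=\frac{a^le^{-a}}{l!}\ \ (l\ge1),\qquad \Phi_l(t)=\sum_if_l(tP_i).
\]
For any $\bP$ and $l\ge0$,
\begin{equation}\label{occ}
|\E[M_{l,n}|\bP]-\Phi_l(n)|\le1,\qquad \mathrm{Var}(M_{l,n}|\bP)\le4\E[K_n|\bP],\qquad \frac{K_n}{\Phi_0(n)}\to1\ \mbox{ a.s.}
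\end{equation}
The first bound holds because the laws Binomial$(n,p)$ and Poisson$(np)$ are within $p$ in total variation. The second follows from the negative association of multinomial counts (\cite{JP83}), applied to the numbers of types seen at least $l$ and at least $l+1$ times. The limit is Karlin's strong law (\cite{Kar67}, \cite{GHP07}).

Set $\nu_\alpha(da)=\alpha a^{-1-\alpha}da/\Gamma(1-\alpha)$. For $l\ge1$ let $V_l=B_{\alpha,1}/B_{1-\alpha,l-1}$ be a ratio of independent Beta variables, with $B_{1-\alpha,0}=1$. A Gamma$(l-\alpha)$ variable has law $p_l^{-1}f_l\nu_\alpha$. By the beta-gamma algebra, dividing it by an independent $V_l$ gives the law $f_0\nu_\alpha$. Comparing densities,
\begin{equation}\label{avg}
\frac{f_0(ta)}{t^\alpha}=\E\left[\frac{f_l(tV_la)}{p_l\,(tV_l)^\alpha}\right],\qquad t,a>0 .
\end{equation}

A configuration $\xi$ is a countable multiset of positive numbers with finite sum $T$, and $\Poi(\nu)$ is the law of the Poisson configuration with intensity $\nu$. We take the following from \cite[Chapters 3 and 4]{Pit06}. If $\xi\sim\Poi(u\nu_\alpha)$, then the ranked sequence $\xi/T$ has law $PD(\alpha,0)$ and $\alpha$-diversity $S=uT^{-\alpha}$. The density of $PD(\alpha,\theta)$ with respect to $PD(\alpha,0)$ is proportional to $S^{\theta/\alpha}$. Under $PD(\alpha,\theta)$,
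\begin{equation}\label{mom}
\E S^r=\frac{\Gamma(\theta+1)\Gamma(\theta/\alpha+r+1)}{\Gamma(\theta/\alpha+1)\Gamma(\theta+r\alpha+1)},
\end{equation}
and $(K_n+\theta/\alpha)\Gamma(\theta+n)/\Gamma(\theta+n+\alpha)$ is a martingale closed by $S$. Since $\E S^r\le C^rr!/\Gamma(1+r\alpha)$, Jensen's inequality gives
\begin{equation}\label{unif}
\ln\E\exp\{\lambda K_n/n^\alpha\}\le C(1+\lambda^{1/\alpha}),\qquad\lambda\ge0,\ n\ge1 .
\end{equation}
This bound is inherited by every law that mimics $PD(\alpha,\theta)$.

Fix $\vartheta\in(\pi/2,\pi)$ with $\alpha\vartheta<\pi/2$, and let $\Sigma=\{t\ne0:|\arg t|<\vartheta\}$. The first lemma is the classical inversion of Laplace transforms in a sector.

\begin{lem}\label{inv}
Let $d\in\{1,2\}$ and $0<\gamma<1$. Suppose that $W$ is holomorphic on $\Sigma^d$, real on $(0,\infty)^d$, and satisfies $|W(t)|\le\prod_i|t_i|^{-\gamma}$. Then on $(0,\infty)^d$ it is the Laplace transform of a real function $w$ with $|w(a)|\le C\prod_ia_i^{\gamma-1}$, where $C$ depends only on $\gamma$ and $\vartheta$.
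\end{lem}

\begin{proof}
Take $\vartheta'\in(\pi/2,\vartheta)$, and let $\mathcal C$ consist of the two rays $\arg z=\pm\vartheta'$, oriented upwards. Define $w(a)=(2\pi i)^{-d}\int_{\mathcal C^d}e^{a\cdot z}W(z)\,dz$. This is real by symmetry, and the bound follows from $\int_0^\infty e^{-ar|\cos\vartheta'|}r^{-\gamma}dr=Ca^{\gamma-1}$. By Fubini's theorem the Laplace transform of $w$ is $(2\pi i)^{-d}\int_{\mathcal C^d}W(z)\prod_i(t_i-z_i)^{-1}dz$. Closing each contour to the right gives $W(t)$.
\end{proof}

The retention probability will be built from a random function that is stationary and rapidly mixing on the logarithmic scale. Let $\zeta(r)$ be the indicator that a unit rate Poisson process on $\mathbb R$ has a point in $[r,r+1]$. For a small $b>0$ and for $x,y$ in the open right half-plane, put
\begin{equation}\label{defA}
A(x)=\frac12+b\int_{\mathbb R}\zeta(r)e^{-(\log x-r)^2}dr,\qquad D(x,y)=\frac{xA(x)-yA(y)}{x-y}.
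\end{equation}
The law of the function $A$ is invariant under dilations of $x$, and $|A(x)-\frac12|+|xA'(x)|\le Cb$. As $D(x,y)$ is the average of $(zA(z))'$ over the segment $[y,x]$, it is holomorphic and $|D-\frac12|\le Cb$. The process $\zeta$ has arbitrarily long runs of zeros and of ones, so $A$ is almost surely not constant.

\begin{lem}\label{mix}
Let $\Omega$ be a closed disc centred at $\frac12$, and let $b$ be small enough. For $f$ holomorphic near $\Omega$ set $\langle f\rangle=\E[f'(A(1))\{A(1)-\E A(1)\}]$. Then, whenever $|y|\le|x|$,
\[
\Big|(x-y)\,\E\big[f(D(x,y))-f(A(1))\big]-y\langle f\rangle\Big|\le C\,\frac{|y|^2}{|x|}\,\sup_\Omega|f| .
\]
\end{lem}

\begin{proof}
Assume that $\sup_\Omega|f|=1$. For small $b$ the values of $A$ and $D$ lie in the concentric disc of half the radius, where $|f'|+|f''|\le C$. The claim is then clear if $|y|\ge|x|/2$. Otherwise use $D=A(x)+y\{A(x)-A(y)\}/(x-y)$ and Taylor's formula to get
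\[
(x-y)\{f(D)-f(A(x))\}=y\,f'(A(x))\{A(x)-A(y)\}+O(|y|^2/|x|).
\]
For holomorphic $g$, the function $x\mapsto\E g(A(x))$ is holomorphic and is constant on $(0,\infty)$. Hence it equals $\E g(A(1))$ on the whole half-plane. It remains to show that
\[
\E[f'(A(x))A(y)]-\E f'(A(x))\,\E A(y)=O(e^{-\tau}),\qquad\tau=\ln|x/y| .
\]
Restrict the integrals defining $A(x)$ and $A(y)$ to those $r$ at distance less than $(\tau-1)/2$ from $\ln|x|$ and $\ln|y|$, respectively. This changes each variable by $O(e^{-\tau})$ and makes the two independent.
\end{proof}

The posterior representation of \cite{FFG} retains all types with one common Beta distributed probability. Merging the discarded types into a single one is the coagulation of \cite{DGM06}. In the next theorem the retention probability oscillates with the size of the type. Its effect on the laws of $K_n$ is then cancelled exactly by a signed measure with bounded density with respect to a Poisson-Dirichlet law. Stationary random modulations of Poisson-Kingman models were considered, for a different purpose, in \cite{SVW}.

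\begin{thm}\label{seed}
For $0<\sigma<\alpha<1$ there is a law $Q$ on $\triangle$ that mimics $PD(\alpha,-\sigma)$ and has the following properties.
\begin{itemize}
\item[(a)] For each $l\ge0$, $M_{l,n}/(p_ln^\alpha)$ converges in law under $Q$ to a variable $Z_l$. For all integers $l,r\ge1$ we have $\E Z_l^r\ge\E Z_0^r$, with strict inequality when $r=2$.
\item[(b)] For all $l,n\ge1$ and $h\ge0$,
\[
\E_Qe^{hM_{l,n}}-1\le C\big(e^h\,\E_{PD(\alpha,-\sigma)}e^{hM_{l,n}}-1\big).
\]
\item[(c)] $Q$ has a mixture component of positive weight under which
\[
t^{-\alpha}\Phi_0(t)=\eta_1A(\eta_2t^\alpha)+o(1)\quad\mbox{a.s. as }t\to\infty .
\]
Here $A$ is as in \eqref{defA} for some $b>0$, and $(\eta_1,\eta_2)$ is a pair of positive variables independent of $A$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the thinning.} Let $\mu(da)=a^{\alpha-1}e^{-a}da/\Gamma(\alpha)$, and define
\[
\nu=\nu_\alpha-\epsilon\mu,\qquad\psi(t)=\int f_0(ta)\,\nu(da)=t^\alpha-\epsilon\{1-(1+t)^{-\alpha}\}.
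\]
The intensity $\epsilon\mu$ is set aside to absorb the correction in Step 3. On $\Sigma$ we have $|1-(1+t)^{-\alpha}|\le C\min(1,|t|)\le C|t|^\alpha$. We may thus fix $\epsilon\in(0,\frac12]$ so that $\nu\ge\nu_\alpha/2$, so that $\psi$ maps $\Sigma$ into a sector $\Sigma'=\{x\neq0:|\arg x|<\vartheta_1\}$ with $\vartheta_1<\pi/2$, and so that
\begin{equation}\label{psi}
|\psi(t)|\ge|t|^\alpha/2,\qquad|\psi'(t)|\le C|t|^{\alpha-1},\qquad t\in\Sigma .
\end{equation}
Next fix a closed disc $\Omega$ centred at $\frac12$ and so small that
\begin{equation}\label{disc}
\mathrm{Re}(1/z)\ge1,\qquad\mathrm{Re}\{x(1-z)/z\}\ge c|x|,\qquad z\in\Omega,\ x\in\Sigma' .
\end{equation}

Put $\phi(t)=\psi(t)A(\psi(t))$ and $\phi_*(t)=t^\alpha A(t^\alpha)$. The functions $\phi-\psi/2$ and $\phi_*-t^\alpha/2$ vanish at $0$, and their derivatives are bounded by $Cb|t|^{\alpha-1}$ on $\Sigma$. Apply Lemma \ref{inv} with $\gamma=1-\alpha$ to these derivatives and integrate. This gives
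\[
\phi(t)=\int f_0(ta)R(a)\,\nu(da),\qquad\phi_*(t)=\int f_0(ta)R_*(a)\,\nu_\alpha(da),
\]
with $|R-\frac12|+|R_*-\frac12|\le Cb$. Fix $b>0$ so that $R$ and $R_*$ take values in $[\frac14,\frac34]$ and Lemma \ref{mix} applies.

Now draw $u$ with density $\chi(u)=u^4e^{-u}/24$, and then $\xi^*\sim\Poi(u\nu)$, independently of $A$. Retain each point $a$ of $\xi^*$ independently with probability $R(a)$, and replace all the discarded points by one point equal to their sum. Let $\rho_1$ be the law of the resulting configuration $\xi$. The total $T$ is unchanged, so $(u,T)$ is independent of $A$.

\medskip
\emph{Step 2: an exact identity.} For a signed measure $\rho$ on configurations, $s\in[0,1]$ and $t_1,t_2>0$, let
\[
\hat\rho(s,t_1,t_2)=\int\prod_{a\in\xi}\big(se^{-t_1a}+(1-s)e^{-t_2a}\big)\,\rho(d\xi).
\]
Write $x=\psi(t_1)$, $y=\psi(t_2)$ and $\bar x=sx+(1-s)y$. By the exponential formula, the transform of $\Poi(u\nu)$ is $e^{-u\bar x}$. Given $(u,A)$, the retained and discarded points are independent Poisson configurations. The conditional transform of $\xi$ is therefore
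\[
e^{-u\{s\phi(t_1)+(1-s)\phi(t_2)\}}\Big(se^{-u\{x-\phi(t_1)\}}+(1-s)e^{-u\{y-\phi(t_2)\}}\Big).
\]
Since $\phi(t_1)-\phi(t_2)=(x-y)D(x,y)$, we obtain $\hat\rho_1=\E\,G(D(x,y))$, where
\[
G(z)=\int_0^\infty\chi(u)e^{-uz\bar x}\Big(se^{-u(1-z)x}+(1-s)e^{-u(1-z)y}\Big)du,\qquad0<z<1 .
\]
Let $k_u(z,x)=z^{-1}\chi(u/z)e^{-ux(1-z)/z}$. Differentiate $G$ using $x-\bar x=(1-s)(x-y)$ and $y-\bar x=-s(x-y)$. Then replace $u$ by $u/z$ in both $G$ and $G'$. The result is
\begin{align*}
G(z)&=\int_0^\infty e^{-u\bar x}\{sk_u(z,x)+(1-s)k_u(z,y)\}\,du,\\
G'(z)&=s(1-s)(x-y)\int_0^\infty e^{-u\bar x}\,\frac uz\,\{k_u(z,x)-k_u(z,y)\}\,du .
\end{align*}
For $z\in\Omega$ and $x,y\in\Sigma'$ define the holomorphic functions
\begin{gather*}
L_u(z,x)=\int_{1/2}^z\frac u\omega\,k_u(\omega,x)\,d\omega,\qquad g_u(x)=\E\,k_u(A(1),x),\qquad q_u(x)=-x\langle L_u(\cdot,x)\rangle,\\
J_u(x,y)=(y-x)\,\E\big[L_u(D(x,y),y)-L_u(A(1),y)\big],\\
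W_u(x,y)=\tfrac12\{J_u(x,y)+J_u(y,x)-q_u(x)-q_u(y)\}.
\end{gather*}
Writing $G(D)=G(A(1))+\int_{A(1)}^DG'(z)dz$, we find
\[
\hat\rho_1=\int_0^\infty e^{-u\bar x}\Big(sg_u(x)+(1-s)g_u(y)+s(1-s)\{J_u(x,y)+J_u(y,x)\}\Big)du .
\]
The function $W_u$ is symmetric and $W_u(x,x)=-q_u(x)$. Hence
\begin{align}\label{key}
\hat\rho_1=\int_0^\infty e^{-u\bar x}\Big(&s(g_u+q_u)(x)+(1-s)(g_u+q_u)(y)\\
&+s^2W_u(x,x)+2s(1-s)W_u(x,y)+(1-s)^2W_u(y,y)\Big)du .\nonumber
\end{align}

We estimate the terms on $\Sigma'$. By \eqref{disc},
\[
|k_u(z,x)|\le C\chi(u)e^{-cu|x|},\qquad|L_u(z,x)|\le Cu\chi(u)e^{-cu|x|}.
\]
For $|y|\le|x|$, Lemma \ref{mix} gives the first of the following bounds, and the second is direct:
\begin{align*}
|J_u(x,y)-q_u(y)|&\le Cu\chi(u)\,|y|^2|x|^{-1}e^{-cu|y|},\\
|J_u(y,x)|+|q_u(x)|&\le Cu\chi(u)\,|x|\,e^{-cu|x|}.
\end{align*}
Use $r^je^{-cur}\le Cu^{-j}$ for $j=1,2,3$, and the symmetry of $W_u$. For all $x,y\in\Sigma'$ we get
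\[
|g_u(x)+q_u(x)|\le\frac{C\chi(u)}{u|x|},\qquad|W_u(x,y)|\le\frac{C\chi(u)}{u^2|x||y|}.
\]
By \eqref{psi} and Lemma \ref{inv} with $\gamma=\alpha$, the functions $(g_u+q_u)(\psi(t))$ and $W_u(\psi(t_1),\psi(t_2))$ are the Laplace transforms of real functions $w_{1,u}$ and $w_{2,u}$. These are measurable in $u$ by the inversion formula, and
\begin{equation}\label{wbd}
|w_{d,u}(a_1,\ldots,a_d)|\le Cu^{-d}\chi(u)\prod_{i=1}^da_i^{\alpha-1},\qquad d=1,2 .
\end{equation}
Define a signed measure by adding one or two points to a Poisson configuration:
\[
\rho_2(\cdot)=\sum_{d=1}^2\int_0^\infty du\int_{(0,\infty)^d}w_{d,u}(a)\,da\int\Poi(u\nu)(d\xi)\,\mathbf 1\{\xi\cup\{a_1,\ldots,a_d\}\in\cdot\}.
\]
By \eqref{wbd}, $\int e^{-tT}d|\rho_2|<\infty$ for every $t>0$. In particular $\rho_2$ is finite on sets where $T$ is bounded. Identity \eqref{key} says precisely that $\hat\rho_1=\hat\rho_2$.

\medskip
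\emph{Step 3: the law $Q$.} Let $\cN\rho$ be obtained by restricting $\rho$ to $\{1\le T\le2\}$ and mapping $\xi$ to the ranked sequence $\xi/T$. Mark each point of $\xi$ independently with probability $s$, and let $T_s$ be the sum of the marked points. Then $\hat\rho$ is the Laplace transform of $(T_s,T-T_s)$. By uniqueness of Laplace transforms, $\rho_1$ and $\rho_2$ give the same integral to $(T_s/T)^n\mathbf 1\{1\le T\le2\}$.

Given $\xi$, the mean of $(T_s/T)^n$ is the probability that $n$ draws from $\xi/T$ all have marked types. This is $\E[s^{K_n}|\xi]$, as in \cite[Proposition 10]{Pit18}. Therefore $\cN\rho_1$ and $\cN\rho_2$ give the same mass to each event $\{K_n=k\}$. In particular they have the same total mass $\Pb(1\le T\le2)$, which is positive.

On $\{T\le2\}$ the added points are at most $2$, and there \eqref{wbd} yields
\[
|w_{d,u}(a)|\,da\le Cu^{-2d}\chi(u)\,\frac{(u\epsilon\mu)^{\otimes d}(da)}{d!}.
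\]
The law $\Poi(u\nu_\alpha)$ is obtained from $\Poi(u\nu)$ by adding $d\ge0$ points with weight $e^{-u\epsilon}(u\epsilon\mu)^{\otimes d}/d!$. Also $u^{-2d}\chi(u)e^{u\epsilon}\le Ce^{-u/4}$ for $d=0,1,2$. So, on $\{T\le2\}$, both $|\rho_2|$ and the law $\rho^*$ of $\xi^*$ are at most $C$ times
\[
\rho_3=\int_0^\infty e^{-u/4}\,\Poi(u\nu_\alpha)\,du .
\]
Since $S=uT^{-\alpha}$, the density of $\cN\rho_3$ with respect to $PD(\alpha,0)$ is
\[
\int_S^{2^\alpha S}e^{-u/4}du\le4e^{-S/4}\le CS^{-\sigma/\alpha}.
\]
Consequently
\begin{equation}\label{dom}
|\cN\rho_2|+\cN\rho^*\le C\,PD(\alpha,-\sigma).
\end{equation}
For a small $\delta>0$ the measure $Q_0=PD(\alpha,-\sigma)-\delta\cN\rho_2$ thus lies between $0$ and $2PD(\alpha,-\sigma)$. Then
\[
Q=Q_0+\delta\,\cN\rho_1
\]
is a probability measure that mimics $PD(\alpha,-\sigma)$. Merging several types into one increases $M_{l,n}$ by at most one. Hence (b) follows from \eqref{dom}.

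\medskip
\emph{Step 4: limits under $Q$.} For $l\ge0$ set
\[
Y_l(t)=\frac1{p_lt^\alpha}\int f_l(ta)R_*(a)\,\nu_\alpha(da)\in[0,1].
\]
The integral equals $\phi_*(t)$ if $l=0$, and $(-1)^{l-1}t^l\phi_*^{(l)}(t)/l!$ if $l\ge1$. So $Y_l$ is analytic, $Y_0(t)=A(t^\alpha)$, and the law of $Y_l(t)$ does not depend on $t$. The map $z\mapsto zA(z)$ is Lipschitz and $\psi(t)-t^\alpha$ is bounded, so $\phi-\phi_*$ is bounded on $\Sigma$. Cauchy's estimates give
\[
\int f_l(ta)R(a)\,\nu(da)=p_lt^\alpha Y_l(t)+O(1).
\]
By the strong law for Poisson processes, the number of retained points larger than $r$ is almost surely $u\int_r^\infty R\,d\nu+o(r^{-\alpha})$ as $r\to0$. Integrate this against $tf_l'(tr)\,dr$, using $\int_0^\infty|f_l'(r)|(1+r^{-\alpha})dr<\infty$. The merged point contributes at most one. For the proportions $\xi/T$ we obtain
\begin{equation}\label{prof}
\frac{\Phi_l(t)}{p_lt^\alpha}=uT^{-\alpha}\,Y_l(t/T)+o(1)\quad\mbox{a.s. as }t\to\infty .
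\end{equation}
The case $l=0$ proves (c).

Recall that $(u,T)$ is independent of $A$. By \eqref{occ} and \eqref{prof}, given $1\le T\le 2$, the ratio $M_{l,n}/(p_ln^\alpha)$ converges in law to $uT^{-\alpha}Y_l(1)$. Under $Q_0$ it converges to $S$, by \eqref{div}. So $Z_l$ exists, and
\[
\E Z_l^r-\E Z_0^r=\delta\,\E\big[(uT^{-\alpha})^r;1\le T\le2\big]\,\big(\E Y_l(1)^r-\E Y_0(1)^r\big).
\]
By \eqref{avg}, $Y_0(t)=\E[Y_l(tV_l)|A]$ with $V_l$ independent of $A$. Jensen's inequality shows that the last factor is nonnegative. If it vanished for $r=2$, the analytic function $Y_l$ would be almost surely constant. Then $Y_0$ and $A$ would be constant too, which is false. This proves (a).
\end{proof}

\section{Moderate deviations for $M_{l,n}$ and $\tilde M_{l,m}^{(n)}$}

The law $Q$ changes the fluctuations of $M_{l,n}$, but by property (b) it does not enlarge the moderate deviations. To affect these we split every type of a Poisson-Dirichlet population according to an independent copy of $Q$. A moderate deviation then involves many copies, and the gain in (a) accumulates.

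\begin{thm}\label{main}
For any $\alpha\in(0,1)$ and $\theta>-\alpha$ there are a law on $\triangle$ and constants $c_l>1$, $l\ge1$, for which the following hold.
\begin{itemize}
\item[(i)] For every $n$, $K_n$ has the same distribution as under $PD(\alpha,\theta)$.
\item[(ii)] Almost surely, $\liminf_nK_n/n^\alpha<\limsup_nK_n/n^\alpha$.
\item[(iii)] For every $l\ge1$ and every $\beta_n$ satisfying \eqref{scale}, $M_{l,n}/(n^\alpha\beta_n)$ obeys a large deviation principle on $\mathbb R$ with speed $\beta_n^{1/(1-\alpha)}$ and rate function
\[
I_\alpha\Big(\frac x{c_lp_l}\Big)=c_l^{-1/(1-\alpha)}I_\alpha\Big(\frac x{p_l}\Big).
\]
\item[(iv)] Fix $n$ and condition on the partition formed by the first $n$ draws. On the scales \eqref{scale}, as $m\to\infty$, $\tilde K_m^{(n)}$ obeys the MDP with rate $I_\alpha$, and $\tilde M_{l,m}^{(n)}$ obeys the MDP with the rate in (iii).
\end{itemize}
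\end{thm}

\begin{proof}
Choose $\sigma\in(0,\alpha)$ with $\theta>-\sigma$, and take $Q$ from Theorem \ref{seed}. Let $\bP'\sim PD(\sigma,\theta)$, and let $\bP^{(1)},\bP^{(2)},\ldots$ have law $Q$, all being independent. Define $\bP$ by ranking the numbers $P'_iP^{(i)}_j$, $i,j\ge1$. A sample from $\bP$ is obtained by sampling from $\bP'$, which gives the \emph{outer} partition, and then splitting each outer block by an independent sample from $Q$.

\medskip
(i) Given the outer partition, $K_n$ is a sum of independent numbers of types, one for each outer block. Its law is therefore unchanged if $Q$ is replaced by $PD(\alpha,-\sigma)$. Pitman's duality (\cite[Theorem 12]{Pit99}) states that, for $0<\sigma<\alpha<1$ and $\theta>-\sigma$, splitting the blocks of a $PD(\sigma,\theta)$ partition by independent $PD(\alpha,-\sigma)$ partitions gives a $PD(\alpha,\theta)$ partition. This proves (i).

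\medskip
(ii) Almost surely some $\bP^{(i)}$ is drawn from the component in Theorem \ref{seed}(c). Separate the first such index in the sum $\Phi_0(n)=\sum_i\Phi_0^{(i)}(nP_i')$. This gives
\[
n^{-\alpha}\Phi_0(n)=H_n+\eta_1'A(\eta_2'n^\alpha)+o(1),
\]
where $\eta_1',\eta_2'>0$ and the family $(\eta_1',\eta_2',H_1,H_2,\ldots)$ is independent of $A$.

Suppose that the left side has a finite limit with positive probability, and let $\tilde A$ be an independent copy of $A$. Conditioning on the family above shows that $A(\eta_2'n^\alpha)-\tilde A(\eta_2'n^\alpha)$ converges with positive probability. But the pair $(\zeta,\tilde\zeta)$ almost surely equals $(1,0)$ on arbitrarily long intervals arbitrarily far to the right, and likewise $(0,1)$. So the difference has upper limit $b\sqrt\pi$ and lower limit $-b\sqrt\pi$, a contradiction. An infinite limit is excluded by Fatou's lemma and \eqref{unif}. Now (ii) follows from \eqref{occ}.

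\medskip
(iii) We use the sampling formula (\cite{Pit06}). Under $PD(\alpha,\theta)$, the block sizes of a sample of size $n$, listed in uniformly random order, equal $(j_1,\ldots,j_k)$ with probability
\begin{equation}\label{samp}
\frac{n!}{(\theta+1)_{n-1}}\,\frac{(\theta/\alpha+1)_{k-1}}{\alpha\,k!}\,\prod_{i=1}^kp_\alpha(j_i).
\end{equation}
Fix $l\ge1$ and $\kappa\in(0,1)$. For $t>0$ write
\[
h=\kappa t^\alpha/p_l,\qquad\pi_j=p_\sigma(j),\qquad w(j)=\E_Qe^{hM_{l,j}},\qquad w_0(j)=\E_{PD(\alpha,-\sigma)}e^{hM_{l,j}}.
\]
Apply \eqref{samp} to the outer partition. The factor in front of the product is of order $n^{1-\theta}k^{\theta/\sigma-1}$, so
\begin{equation}\label{ren}
\ln\E e^{hM_{l,n}}=\ln U_n+O(\ln n),\qquad U_n=\sum_{k\ge1}\ \sum_{j_1+\cdots+j_k=n}\ \prod_{i=1}^k\pi_{j_i}w(j_i),
\end{equation}
uniformly in $h$. We set $U_0=1$.

We first study $\sum_j\pi_je^{-tj}w(j)$ as $t\to0$. For $a>0$ and $j=\lceil a/t\rceil$ let
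\[
F_t(a)=t^{-1-\sigma}\pi_je^{-tj}\{w(j)-1\},\qquad\bar F_t(a)=t^{-1-\sigma}\pi_je^{-tj}\{e^hw_0(j)-1\}.
\]
Theorem \ref{seed}(b) says that $0\le F_t\le C\bar F_t$. By Theorem \ref{seed}(a), with uniform integrability supplied by \eqref{unif},
\[
F_t(a)\to F(a)=\frac{\sigma a^{-1-\sigma}}{\Gamma(1-\sigma)}\,e^{-a}\big(\E e^{\kappa a^\alpha Z_l}-1\big).
\]
Similarly $\bar F_t\to\bar F$, where $\bar F$ is defined with $Z_0$ in place of $Z_l$. The moments of $Z_0$ are given by \eqref{mom} with $\theta=-\sigma$. Integration term by term yields
\[
\int_0^\infty\bar F\,da=1-(1-\kappa)^{\sigma/\alpha},\qquad\int_0^\infty F\,da=\Psi_l(\kappa):=\sum_{r\ge1}p_{\sigma/\alpha}(r)\,\frac{\E Z_l^r}{\E Z_0^r}\,\kappa^r .
\]
When $\theta=-\sigma$, the factor in front of the product in \eqref{samp} equals $p_{\sigma/\alpha}(k)/\pi_n$. Hence, for small $t$,
\[
\sum_j\pi_je^{-tj}w_0(j)=1-\big\{(1-e^{-t})^\alpha-(e^h-1)p_le^{-tl}\big\}^{\sigma/\alpha}.
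\]
Since $\sum_j\pi_je^{-tj}=1-(1-e^{-t})^\sigma$ and $h=o(t^\sigma)$, it follows that $\int\bar F_t\to\int\bar F$. The generalized dominated convergence theorem shows that $\Psi_l(\kappa)<\infty$ and that $F_t\to F$ in $L^1$. Thus, for every $L\in(0,\infty]$,
\begin{equation}\label{mass}
\lim_{t\to0}t^{-\sigma}\Big(\sum_{j\le L/t}\pi_je^{-tj}w(j)-1\Big)=\int_0^LF\,da-1-\int_L^\infty e^{-a}\nu_\sigma(da).
\end{equation}

The function $\Psi_l$ is continuous and strictly increasing on $[0,1)$, and $\Psi_l(0)=0$. The weights $p_{\sigma/\alpha}(r)$ sum to one, so Theorem \ref{seed}(a) gives $\Psi_l(1-)>1$. There is therefore a unique $c_l>1$ with
\[
\Psi_l(1/c_l)=1 .
\]

Suppose that $\kappa<1/c_l$. By \eqref{mass} with $L=\infty$, the numbers $\pi_je^{-tj}w(j)$ have sum less than one for small $t$. Then $e^{-tn}U_n$ is the probability that a terminating renewal process visits $n$. Hence
\begin{equation}\label{up}
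\ln U_n\le tn .
\end{equation}

Suppose instead that $1/c_l<\kappa<1$. By \eqref{mass} there is a finite $L$ such that $\sum_{j\le L/t}\pi_je^{-tj}w(j)\ge1$ for small $t$. Normalize these terms to a probability distribution. The corresponding renewal process surely visits $[n-L/t,n)$, so $\sum_{n-L/t\le i<n}e^{-ti}U_i\ge1$. Since $\pi_j$ decreases and $w\ge1$,
\begin{equation}\label{low}
U_n=\sum_{i<n}U_i\,\pi_{n-i}\,w(n-i)\ge\pi_n\sum_{i<n}U_i\ge\pi_ne^{tn-L}.
\end{equation}

Given $\lambda>0$, take $t=(\lambda p_l/\kappa)^{1/\alpha}v_n/n$, so that $t\to0$ and $h=\lambda(v_n/n)^\alpha$. Combine \eqref{ren}, \eqref{up} and \eqref{low}, use $\ln n=o(v_n)$, and let $\kappa\to1/c_l$ from either side. We obtain
\begin{equation}\label{new}
\lim_{n\to\infty}\frac1{v_n}\ln\E\exp\{\lambda(v_n/n)^\alpha M_{l,n}\}=(c_lp_l\lambda_+)^{1/\alpha}.
\end{equation}
For $\lambda\le0$ this follows from Jensen's inequality, because $\E M_{l,n}\le Cn^\alpha$ and $v_n^\alpha=o(v_n)$. The limit is finite and differentiable on $\mathbb R$, so the G\"artner-Ellis theorem gives (iii).

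\medskip
(iv) By (i) and \eqref{ffg}, relation \eqref{new} also holds for $l=0$, with $c_0=1$. Let $B$ be the event that the first $n$ draws form a given partition. This partition has positive probability under $Q$, since $Q$ gives infinitely many types.

Among $n+m$ draws, consider the outer partitions that have $\{1,\ldots,n\}$ as a block. If such a partition has $k$ further blocks, its probability is that of its restriction to the last $m$ draws, multiplied by
\[
(\theta+k\sigma)(1-\sigma)_{n-1}/(\theta+m)_n\ge cm^{-n}.
\]
Therefore, for $h\ge0$ and $l\ge0$,
\[
cm^{-n}\,\E e^{hM_{l,m}}\le\E[e^{hM_{l,n+m}}|B]\le\Pb(B)^{-1}\,\E e^{hM_{l,n+m}}.
\]
Both $\tilde M_{l,m}^{(n)}$ and $M_{l,m}$ differ from $M_{l,n+m}$ by at most $n$. Negative $h$ is handled by Jensen's inequality as before. So \eqref{new} holds for $\tilde M_{l,m}^{(n)}$ given $B$, as $m\to\infty$, and (iv) follows.
\end{proof}

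Other basic quantities of this population also take their Ewens-Pitman values. The probabilities $\Pb(K_n=1)=\E\sum_iP_i^n$ determine every $\E M_{l,n}$, so the expected frequency counts are exact. Moreover
\[
\Pb(K_n=k,K_{n+1}=k+1)=\Pb(K_n\le k)-\Pb(K_{n+1}\le k).
\]
Hence the probability of a new type, given only that $K_n=k$, is $(\theta+k\alpha)/(\theta+n)$.

\section{Constraints imposed by $K_n$ and $\tilde K_m^{(n)}$}

We turn to what a mimicking law cannot do. The first result says that the direction of the change in Theorem \ref{main} is forced. Among the multiples of the rate function of \cite{FFG} that can occur at polynomial speeds, the rate function itself is the largest.

\begin{thm}\label{lower}
Let the law of $\bP$ mimic $PD(\alpha,\theta)$. Let $l\ge1$, and let $\beta_n=n^\varrho$ with $0<\varrho<1-\alpha$. If $M_{l,n}$ obeys the MDP on this scale with rate $I_\alpha(x/(c_*p_l))$ for some $c_*>0$, then $c_*\ge1$.
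\end{thm}

\begin{proof}
For $j\in\{0,l\}$ put $\Lambda_j(t,\lambda)=\ln\E\exp\{\lambda\Phi_j(t)/(p_jt^\alpha)\}$. We have $\Phi_l(t)\le\Phi_0(t)\le\min(t,\E[K_{\lceil t\rceil}|\bP])$. So \eqref{unif} and Jensen's inequality give $\Lambda_l(t,v_n^\alpha)\le Cv_n$ for all $t>0$.

By \eqref{unif}, Varadhan's lemma applies to the assumed MDP and gives \eqref{new} with $c_*$ in place of $c_l$. The convergence is locally uniform in $\lambda$, by monotonicity. Fix $r>0$. Since $|\Phi_l'|\le1$, \eqref{occ} gives $\Phi_l(rn)\le\E[M_{l,\lceil rn\rceil}|\bP]+2$. Also $v_{\lceil rn\rceil}/v_n$ has a finite positive limit. By Jensen's inequality again,
\[
\limsup_n v_n^{-1}\Lambda_l(rn,v_n^\alpha)\le c_*^{1/\alpha}.
\]
Identity \eqref{avg} and H\"older's inequality give $\Lambda_0(n,v_n^\alpha)\le\E\Lambda_l(nV_l,v_n^\alpha)$. Fatou's lemma, with the uniform bound above, yields
\[
\limsup_nv_n^{-1}\Lambda_0(n,v_n^\alpha)\le c_*^{1/\alpha}.
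\]

On the other hand, negative association and \eqref{occ} give
\[
\E[e^{hK_n}|\bP]\le\exp\{(e^h-1)(\Phi_0(n)+1)\},\qquad h\ge0.
\]
Take $e^h-1=(v_n/n)^\alpha$ and use \eqref{ffg} with $l=0$. This shows that $\liminf_nv_n^{-1}\Lambda_0(n,v_n^\alpha)\ge1$. Hence $c_*\ge1$.
\end{proof}

Since $\tilde K_m^{(1)}=K_{m+1}-1$, a law mimics $PD(\alpha,\theta)$ exactly when the Bernoulli representation of $\tilde K_m^{(n)}$ in \cite[Theorem 3.1]{FFG} holds for $n=1$ and all $m$. By Theorem \ref{main} this does not produce an $\alpha$-diversity. Adding a small part of the case $n=2$ does.

\begin{thm}\label{two}
Let the law of $\bP$ mimic $PD(\alpha,\theta)$. Suppose that, for every $m$, $\Pb(\tilde K_m^{(2)}=0\,|\,K_2=2)$ has the same value as under $PD(\alpha,\theta)$. Then $K_n/n^\alpha$ converges almost surely.
\end{thm}

\begin{proof}
We first show that the hypotheses determine $\E\{\Phi_1(t)-\alpha\Phi_0(t)\}^2$. Let $K(t)$ be the number of types in a sample whose size is an independent Poisson$(t)$ variable. Given $\bP$, it has mean $\Phi_0(t)$ and variance $\Phi_0(2t)-\Phi_0(t)$. Also $\Phi_1(t)=t\Phi_0'(t)$. Thus
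\[
\E\Phi_0(t)^2=\E K(t)^2-\E K(2t)+\E K(t),\qquad\E[\Phi_0(t)\Phi_1(t)]=\frac t2\,\frac d{dt}\E\Phi_0(t)^2 .
\]
Expanding $\Phi_1(t)^2=t^2\sum_{i,j}P_iP_je^{-t(P_i+P_j)}$ in powers of $t$ gives
\[
\E\Phi_1(t)^2=t^2\sum_{m\ge0}\frac{(-t)^m}{m!}\big\{\Pb(K_2=K_{m+2}=2)+2^m\Pb(K_{m+2}=1)\big\}.
\]
All three quantities therefore have their Ewens-Pitman values.

Under $PD(\alpha,\theta)$ let $N_n=M_{1,n}-\alpha K_n-\theta$. At the next draw $N_n$ increases by $1-\alpha$ with probability $(\theta+\alpha K_n)/(\theta+n)$, decreases by $1$ with probability $(1-\alpha)M_{1,n}/(\theta+n)$, and is otherwise unchanged. Its drift is $-(1-\alpha)N_n/(\theta+n)$. So $\E N_{n+1}^2\le\E N_n^2+Cn^{\alpha-1}$, and $\E N_n^2\le Cn^\alpha$. Take a Poisson sample size and condition on $\bP$. Jensen's inequality gives
\[
\E\{\Phi_1(t)-\alpha\Phi_0(t)\}^2\le Ct^\alpha,\qquad t\ge1 .
\]
By the first part of the proof, the same bound holds for the given law. Therefore
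\[
\E\int_1^\infty\Big|\frac d{dt}\,\frac{\Phi_0(t)}{t^\alpha}\Big|\,dt=\int_1^\infty t^{-1-\alpha}\,\E|\Phi_1(t)-\alpha\Phi_0(t)|\,dt<\infty .
\]
Thus $\Phi_0(t)/t^\alpha$ converges almost surely, and \eqref{occ} completes the proof.
\end{proof}

Theorem \ref{two} shows that parts (i) and (ii) of Theorem \ref{main} cannot be combined with exact posterior laws after two observations. Its proof controls only second moments, and we do not know whether its hypotheses also restore \eqref{ffg} for $l\ge1$. We have also not identified the largest constant $c_l$ that a mimicking law can have. It exceeds one by Theorem \ref{main}, and it is at most $1/p_l$ because $M_{l,n}\le K_n$.

\end{document}
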